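\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries How Many Taxa Can the Empirical Bootstrap Handle? Dimension Thresholds for Compositional Data with Independent Log-Concave Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap tests for mean compositions are usually justified by a Gaussian approximation, which restricts the number $p$ of taxa. We study where the empirical bootstrap itself loses its level. The log-ratios are arbitrary linear combinations of independent log-concave factors whose normal Q--Q curves have bounded second derivative. There is a fixed number of groups, each of size of order $n$, and the nominal level is below $1/2$. The max-norm test then keeps its asymptotic level when $\log p=o(\sqrt n)$. If the excess kurtoses are bounded below by a positive constant, it does so for $\log p\le cn$. Under a further inequality for the cumulant generating functions, it does so in every dimension and for every log-ratio seminorm. Both finite thresholds have the right order: beyond them the size can tend to one, for every law with negative excess kurtosis and for every law with nonzero skewness that strictly violates the inequality, respectively. Uniform, skew-normal and log-gamma factors realize the three cases. In particular, the empirical bootstrap needs no dimension restriction for Dirichlet data with parameters bounded above, whereas the size of the Gaussian multiplier bootstrap can tend to one for such data.
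\end{abstract}

\noindent\textbf{Keywords:} Compositional data; Dirichlet distribution; Ehrhard inequality; empirical bootstrap; simultaneous inference.

\section{Introduction}

Microbiome surveys report the relative abundances of many taxa for comparatively few subjects. Following Aitchison \cite{Ait}, groups are compared through the means of log-ratios. Cao, Lin and Li \cite{CLL} calibrated the largest standardized difference of centered log-ratio (CLR) means by a Gumbel limit. Bhattacharjee et al.\ \cite{EBC} proposed an empirical bootstrap test, called EBC, for the largest unstandardized difference among $K$ groups. Their proof of its validity requires $\log^7(np)=o(n)$.

Restrictions of this kind come from high-dimensional central limit theorems \cite{CCK}. The exponent of $\log p$ was lowered to five in \cite{DZ,CCKK}, and essentially to three for bounded data with nondegenerate covariance in \cite{CCKo}. Skewness prevents a Gaussian approximation from going further \cite{FK}. The benefit of matching third moments is studied in \cite{DZ,Koi}, and the scale $\log p\asymp\sqrt n$ appears in work on marginal bootstrap calibration \cite{FHY} and on independent coordinates \cite{DL}. Dimension-free guarantees are available under variance decay \cite{LLM}, and for suitably designed resampling thresholds when the data are Gaussian or symmetric \cite{ABR}. Examples in which the empirical bootstrap for self-normalized maxima has coverage near one are given in \cite{Self}.

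A test needs only a critical value that is large enough, and this can hold long after distributional approximation has failed. Two points in \cite{EBC} make it important to know how long. That paper leaves other log-ratio representations open, and treating them simultaneously involves exponentially many contrasts. It also recommends the empirical bootstrap over Gaussian multipliers, a preference that the central limit theorem cannot explain.

This article determines the range of validity in a linear model with independent, regular log-concave factors. Let $\psi$ be the cumulant generating function of a standardized factor, with third and fourth cumulants $\kappa_3,\kappa_4$. Where $\psi(t)<\infty$, put
\begin{equation}\label{D}
D(t)=E\psi(tW)-\psi(t),\qquad W+1\sim\mathrm{Poisson}(1).
\end{equation}
In the worst case over the factor loadings, the critical order of $\log p$ is as follows.
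\begin{center}
\begin{tabular}{lll}
\toprule
Factor law & Critical order of $\log p$ & Example\\
\midrule
$\kappa_4<0$ & $\sqrt n$ & uniform\\
$\kappa_4>0$, $\kappa_3\ne0$, and $D(t)<0$ for some $t$ & $n$ & skew-normal\\
$\kappa_4>0$, and $D>0$ in the uniform sense of (A.4) & no restriction & log-gamma (Dirichlet)\\
\bottomrule
\end{tabular}
\end{center}
In the last row the max-norm can be replaced by any seminorm. Boundary cases, such as $\kappa_4=0$, are not classified.

The difficulty lies in the non-Gaussian factors. Given the weights, a bootstrap sum of Gaussian factors is a multiple of a copy of the original sum. Otherwise the two sums have different product laws, which become mutually singular as the number of factors grows. We compare them by a one-sided inequality between their coordinate densities, and combine this with a localized form of Ehrhard's inequality.

Section~\ref{why} gives the motivation and Section~\ref{test} describes the tests. Section~\ref{ass} lists the assumptions, Section~\ref{main} states the results, and Section~\ref{cases} applies them to three families. Section~\ref{disc} concludes. All proofs are in Section~\ref{app}.

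\section{Why the Dimension Matters: Balances and Skewed Log-Abundances}\label{why}

A balance is the normalized log-ratio of the geometric means of two disjoint sets of taxa \cite{EP}. Every binary tree on the taxa yields an isometric log-ratio basis made of balances. An analyst who chooses the tree after seeing the data needs intervals that cover all balances at once. Their number is of order $3^p$, so a condition of the form $\log^5(\text{number of contrasts})=o(n)$ becomes $p^5=o(n)$.

Symmetry cannot be relied on to avoid this cost. Under the Dirichlet model the log-abundances are independent log-gamma variables. They are skewed to the left, and their skewness approaches $-2$ as the Dirichlet parameter tends to zero.

\section{Empirical Bootstrap Tests in an Arbitrary Log-Ratio Geometry}\label{test}

\subsection{Preliminaries}
For $k=1,\dots,K$ we observe positive compositions $X_1^{(k)},\dots,X_{n_k}^{(k)}$ with $p$ parts. Write $n=\min_kn_k$ and $G_p=I_p-p^{-1}1_p1_p^T$. The CLR vectors $Z_i^{(k)}=G_p\log X_i^{(k)}$ have mean $\nu^{(k)}$ and sample mean $\bar Z^{(k)}$. The null hypothesis is $H_0:\nu^{(1)}=\dots=\nu^{(K)}$.

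\subsection{The Statistic}
For a nonrandom seminorm $\|\cdot\|$ on $(\R^p)^K$, let
\[
T=\big\|(\bar Z^{(k)}-\nu^{(k)})_{k\le K}\big\|.
\]
The main example is built from a bounded set $\mathcal C\subset\R^p$:
\begin{equation}\label{norm}
\|(z_1,\dots,z_K)\|=\max_{k<l}\ \sup_{c\in\mathcal C}\ \Big(\frac{n_kn_l}{n_k+n_l}\Big)^{1/2}|c^T(z_k-z_l)|.
\end{equation}
Under $H_0$ the means cancel, so $T$ is observable. Coordinate vectors give the EBC statistic of \cite{EBC}. Other choices of $\mathcal C$ give any log-ratio basis, all balances, or the Aitchison distance. A paired study is the case $K=1$, applied to within-pair differences.

\subsection{Computing the Critical Value}
\textbf{Step 1:} For each group, independently draw $\xi^{(k)}\sim\mathrm{multinomial}(n_k;1/n_k,\dots,1/n_k)$, and put $w_i^{(k)}=\xi_i^{(k)}-1$.

\noindent\textbf{Step 2:} Compute $T^*=\|(n_k^{-1}\sum_iw_i^{(k)}Z_i^{(k)})_{k\le K}\|$.

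\noindent\textbf{Step 3:} Let $Q_\alpha=\inf\{x:P_*(T^*\le x)\ge1-\alpha\}$, where $P_*$ is conditional on the data. Reject when $\|(\bar Z^{(k)})_{k\le K}\|>Q_\alpha$.

\begin{remark}
The Gaussian multiplier bootstrap replaces $w_i^{(k)}$ by $e_i^{(k)}-\bar e^{(k)}$, with independent standard normal $e_i^{(k)}$. Remark~1 of \cite{EBC} objects that this breaks the zero-sum constraint. It does not, since linear combinations of zero-sum vectors sum to zero. Theorem~\ref{t2}(c) and Corollary~\ref{dir} give a different reason to prefer the empirical bootstrap.
\end{remark}

\section{Assumptions on the Design and the Factors}\label{ass}

We let $n\to\infty$. The dimension, means, loadings, factor laws and seminorm may all change with $n$. The constants below may not.

\begin{enumerate}
\item[(A.1)] $K$ is fixed and $\max_kn_k/n$ is bounded.
\item[(A.2)] $Z_i^{(k)}=\nu^{(k)}+A_kY_i^{(k)}$, where $A_k$ is a nonrandom $p\times d_k$ matrix. The factors $Y_{ij}^{(k)}$ are independent, and their laws do not depend on $i$. Each has mean zero, variance one and a log-concave density. Its normal Q--Q curve $\tau=F^{-1}\circ\Phi$, where $F$ is its distribution function, is $C^2$ with $|\tau''|\le b_0$.
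\item[(A.3)] Every non-Gaussian factor has $\kappa_4\ge b_1>0$.
\item[(A.4)] For every $t_0>0$ there is a positive integer $m$ such that every non-Gaussian factor satisfies
\[
E\big[\psi(tW)\one\{W\le m\}\big]\ge\psi\big((1+1/m)t\big)\qquad\text{for all }|t|\ge t_0.
\]
Both sides take values in $[0,\infty]$.
\end{enumerate}

Assumption (A.2) allows any covariance matrices on the zero-sum hyperplane, different in each group, and puts no lower bound on variances. The independence of the factors is a substantive restriction. Assumption (A.4) is a uniform version of $D>0$. For a single law with an exponential tail the two are equivalent, by Proposition~\ref{ex}(a).

\section{Main Results and Their Practical Meaning}\label{main}

We say that a seminorm \emph{has $M$ contrasts} if it is the maximum of the absolute values of $M$ linear forms. The EBC statistic has $M=pK(K-1)/2$.

\begin{theorem}[Three ranges of validity]\label{t1}
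Let $0<\alpha<1/2$ and assume (A.1) and (A.2). Then
\[
\limsup_{n\to\infty}P(T>Q_\alpha)\le\alpha
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] The seminorm has $M$ contrasts and $\log M=o(\sqrt n)$.
\item[(b)] (A.3) holds, the seminorm has $M$ contrasts, and $\log M\le cn$, where $c>0$ depends only on $b_1$.
\item[(c)] (A.3) and (A.4) hold. The dimension and the seminorm are arbitrary.
\end{enumerate}
\end{theorem}

\begin{theorem}[The thresholds are attained]\label{t2}
Let all factors have one fixed law satisfying (A.2). Consider the EBC statistic with $K=2$ under $H_0$, and let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] If $\kappa_4<0$, $n_1=n_2$ and $\log p/\sqrt n\to\infty$, there are loadings for which $P(T>Q_\alpha)\to1$.
\item[(b)] If $\kappa_3\ne0$ and $D(t)<0$ for some $t$, there is a constant $C$ such that the same conclusion holds whenever $n_1=n_2$ and $\log p\ge Cn$.
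\item[(c)] If $\kappa_3\ne0$, $A_1=A_2=G_p$, $n_2=2n_1$, $\log p/n^{1/3}\to\infty$ and $\log p\le n^{3/5}$, then the size of the Gaussian multiplier bootstrap test tends to one.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{t1} bounds the size; it does not assert convergence to $\alpha$. Inequality \eqref{comp} below gives $ET^*\le C(\log n)ET$. By Markov's inequality, the test is therefore consistent whenever $\|(\nu^{(k)})_k\|/\{(\log n)ET\}\to\infty$.
\end{remark}

\noindent\textbf{Consequences for practice.} With the seminorm \eqref{norm}, Theorem~\ref{t1} says that the intervals
\[
c^T(\bar Z^{(k)}-\bar Z^{(l)})\pm Q_\alpha(n_k^{-1}+n_l^{-1})^{1/2},\qquad c\in\mathcal C,\ k<l,
\]
have asymptotic simultaneous coverage at least $1-\alpha$. When $\mathcal C$ consists of all balances, the three cases allow $p=o(\sqrt n)$, $p$ up to a small multiple of $n$, and any $p$.

\section{Case Studies: Dirichlet, Skew-Normal and Uniform Models}\label{cases}

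\begin{proposition}\label{ex}
\begin{enumerate}
\item[(a)] Fix a standardized log-concave law for which $\psi$ is not finite everywhere. It satisfies (A.4) if and only if $D(t)>0$ for all $t\neq0$ with $\psi(t)<\infty$. If it is infinitely divisible, it satisfies (A.3) and (A.4).
\item[(b)] For each $b<\infty$, the standardized logarithms of $\mathrm{Gamma}(a)$ variables satisfy the conditions on factor laws in (A.2)--(A.4), uniformly in $0<a\le b$.
\item[(c)] A standardized skew-normal law with nonzero shape satisfies (A.2) and (A.3), has $\kappa_3\neq0$, and has $D(t)<0$ for some $t$. The standardized uniform law satisfies (A.2) and has $\kappa_4<0$.
\end{enumerate}
\end{proposition}

A Dirichlet vector is a normalized vector of independent gamma variables. Theorem~\ref{t1}(c) therefore gives the following.

\begin{corollary}\label{dir}
Assume (A.1) and $0<\alpha<1/2$. Let the groups be independent samples from Dirichlet distributions whose parameters all lie in $(0,b]$, with $b$ fixed. Then $P(T>Q_\alpha)\le\alpha+o(1)$, uniformly over the number of taxa, the parameters and the seminorm.
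\end{corollary}

The parameters may be arbitrarily small. The conclusion persists when each composition is perturbed by an independent logistic-normal vector with any group-specific covariance. In contrast, Theorem~\ref{t2}(c) shows that Gaussian multipliers fail even when both groups are uniform on the simplex.

\section{Conclusion and Open Questions}\label{disc}

In the factor model (A.2), the dimension that the empirical bootstrap tolerates depends on the shape of the factor law. The weights match the third cumulant, which gives validity for $\log p=o(\sqrt n)$. They multiply the fourth cumulant by four, so its sign decides what happens next. Once $\log p$ is of order $n$, the whole function $D$ matters.

We have not treated the boundary cases, dependent factors, or polynomial tails such as those of the $t_5$ factors simulated in \cite{EBC}. The results concern positive compositions and do not address zero replacement in count tables. It would also be useful to find the exact constant in the threshold of order $n$.

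\section{Appendix}\label{app}

\subsection*{Appendix A: proofs of the theorems}

\noindent\textbf{Standard facts.} Standardized log-concave laws on $\R$ have uniformly subexponential tails, $E|Y|\ge c$, density at most one, and Poincar\'e constant at most $12$ \cite{Bob}. Their survival functions are log-concave. Convolution and exponential tilting preserve log-concavity. By Borell's lemma \cite{Bor74}, the median of a seminorm of a log-concave vector is at least a universal multiple of its mean.

Let $f$ be a seminorm, let $u_a$ be vectors, and let $(U_a,U_a')$ be independent pairs. Suppose that $U_a$ is standardized and log-concave, and that $|U_a'|\le\delta(1+|U_a|)$. Then
\begin{equation}\label{comp}
Ef\Big(\sum_a(U_a'-EU_a')u_a\Big)\le C\delta\,Ef\Big(\sum_aU_au_a\Big).
\end{equation}
Indeed, symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.4]{LT} bound the left side by $2\delta Ef(\sum_a\epsilon_a(1+|U_a|)u_a)$, with independent signs $\epsilon_a$. Jensen's inequality and $E|U_a|\ge c$ remove the term $1$, and desymmetrization gives \eqref{comp}.

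\medskip\noindent\textbf{Weights.} For $v\in\R^N$ put $m_s(v)=N^{-1}\sum_iv_i^s$. Call $v$ \emph{regular} if
\[
m_2(v)=1,\qquad N^{-1}\sum_i|v_i|^5\le20,\qquad \max_i|v_i|\le2\log N.
\]
For one factor, let $\Psi_v(t)=\sum_i\psi(tv_i)$ and $I_v(s)=\sup_t\{ts-\Psi_v(t)\}$, and let $q_v$ be the density of $N^{-1/2}\sum_iv_iY_i$. The subscript $1$ refers to $v=(1,\dots,1)$.

Let $R_k=m_2(w^{(k)})^{1/2}$ and $v^{(k)}=w^{(k)}/R_k$. The empirical frequencies and fixed-order moments of $w^{(k)}$ differ from those of $W$ by $O_P(n^{-1/2})$, and $\max_i|w_i^{(k)}|\le\log n$ with probability tending to one. Moreover, $\sqrt{n_k}(R_k^2-1)$ converges in law to $N(0,2)$ \cite{Hol}. Note that $EW^2=EW^3=1$, $EW^4=4$ and $E|W|^5<12$.

For a constant $B$, let $\W$ be the event that, for every $k$, the vector $v=v^{(k)}$ is regular and
\[
|R_k-1|\le Bn^{-1/2},\qquad|m_3(v)-1|\le Bn^{-1/2},\qquad3\le m_4(v)\le5.
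\]
Under (A.3) and (A.4) we also require, for each non-Gaussian factor, that
\begin{equation}\label{gap}
\Psi_v(t)\ge\Psi_1((1+c_0)t)\qquad(|t|\ge t_0).
\end{equation}
Here $t_0$ depends only on $b_1$ and is fixed in the proof of Lemma~\ref{dens}. We take $c_0=1/(2m)$, with $m$ supplied by (A.4) for $t_0/2$. If the frequencies of $-1,\dots,m$ in $w^{(k)}$ are at least $1-\delta$ times their limits and $R_k\le2$, then (A.4) and convexity give $\Psi_v(t)\ge\Psi_1((1-\delta)(1+1/m)t/R_k)$. Thus \eqref{gap} holds for all factors at once, with probability tending to one. Consequently $\limsup P(\W^c)\to0$ as $B\to\infty$. Constants $c,C$ below may depend on $B$.

Index the factors of all groups by $j\le d=\sum_kd_k$. For $j$ in group $k$, put
\[
S_j=n_k^{-1/2}\sum_iY_{ij},\qquad S_j^v=n_k^{-1/2}\sum_iv_i^{(k)}Y_{ij}.
\]
Write $Y_{ij}=\tau_j(\omega_{ij})$, where the array $\omega$ has standard Gaussian law $\gamma$.

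We use five lemmas, proved in Appendix B. All are uniform over the factor laws, weights and seminorms that they allow. In the first two, $n$ denotes the size of the group concerned.

\begin{lemma}\label{sad}
For regular $v$ and $|x|\le n^{1/3}$, the equation $\Psi_v'(t)=x\sqrt n$ has a solution $t_v=(1+o(1))x/\sqrt n$, and
\[
q_v(x)=\{1+O(n^{-1})\}\{2\pi\Psi_v''(t_v)/n\}^{-1/2}\exp\{-I_v(x\sqrt n)\}.
\]
\end{lemma}

\begin{lemma}\label{dens}
On $\W$, the following hold for large $n$.
\begin{enumerate}
\item[(i)] $|\log\{q_v(x)/q_1(x)\}|\le C(1+x^4)/n$ for $|x|\le n^{1/3}$.
\item[(ii)] Under (A.3) there is a constant $x_0\geq1$ such that, for $|x|\le t_0\sqrt n/4$,
\[
q_v(x)\ge\big(1-Cn^{-1}\one\{|x|\le x_0\}\big)q_1(x).
\]
If (A.4) also holds, this is true for all real $x$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{coup}
Consider any case of Theorem~\ref{t1} and fix weights in $\W$. Let $f$ be a seminorm on $\R^d$ with $Ef(S)\le2K$, having $M$ contrasts in cases (a) and (b). There is a coupling $S^v=S+\Delta+\Delta'$ in which $f(\Delta')=o_P(n^{-1/2})$ and, given $S$, the $\Delta_j$ are independent with mean zero and variance at most $C/n$.
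\end{lemma}

\begin{lemma}\label{anti}
Let the $v^{(k)}$ be regular, and let $f$ be a seminorm with $Ef(S)\le2K$. Put $F=f(S^v)$ and let $g$ be a subgradient of $f$ at $S^v$. Define
\[
V_j=n_k^{-1}\sum_i(v_i^{(k)})^2\tau_j'(\omega_{ij})^2\quad(j\text{ in group }k),\qquad\Gamma=\sum_jg_j^2V_j.
\]
For fixed $\eta>0$ and $r=\eta/\sqrt n$,
\[
\sup_{y>0}E\Big[\frac{|g|^2+\Gamma}{n\max(F-y,r)^2}\,\one\{F>y\}\Big]\to0.
\]
\end{lemma}

\begin{lemma}\label{ehr}
Let $\gamma$ be standard Gaussian measure in any dimension, let $E_+,E_-$ be closed sets, and let $\rho>2$. Put $\bar\gamma=\{\gamma(E_+)+\gamma(E_-)\}/2$ and
\[
E_0=\{\omega:\ \omega+h\in E_+\text{ and }\omega-h\in E_-\text{ for some }|h|\le\rho\}.
\]
If $\bar\gamma\ge1/2+2\rho^{-2}$, then $\gamma(E_0)\ge\bar\gamma-\rho^{-2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t1}]
We have $T=f(S)$ for a seminorm $f$ on $\R^d$. The case $f=0$ is trivial, so normalize $Ef(S)=1$. Fix $0<\varepsilon<1/2-\alpha$ and choose $y$ with $P(T>y)=\alpha+\varepsilon$. By Borell's lemma, $y\ge c$. Put $r=\eta/\sqrt n$, with $\eta$ to be chosen.

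For $z\in\R^K$, let $f_z(x)$ be the value of $f$ after the $k$th block of $x$ is multiplied by $1+z_k/\sqrt n$. Then
\[
T^*=f_{\zeta_n}(S^v),\qquad\zeta_n=\big(\sqrt n(R_k-1)\big)_{k\le K}.
\]
Passing to a subsequence, we may assume that $\zeta_n$ converges in law to a centered nondegenerate Gaussian vector $\zeta$, which we take independent of $S$. Let $S^{[k]}$ be $S$ with all blocks except the $k$th set to zero. Jensen's inequality gives $Ef(S^{[k]})\le1$, and
\begin{equation}\label{lip}
|f_z(S)-f_{z'}(S)|\le n^{-1/2}|z-z'|\sum_kf(S^{[k]}).
\end{equation}
In particular, for weights in $\W$ and large $n$, the seminorm $f_{\zeta_n}$ meets the hypotheses of Lemmas~\ref{coup} and~\ref{anti}.

\medskip\noindent\emph{Step 1: random scaling.} Fix $z$ and $\rho$, and put $E_\pm=\{\omega:f_{\pm z}(S(\omega))\le y-r\}$. Take $\omega\in E_0$ and a corresponding $h$. Let $g$ be a subgradient of $f$ at $S(\omega)$, so that $f(x)\ge g^Tx$ for all $x$, with equality at $S(\omega)$.

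Holding $g$ fixed, let $\ell_k(\cdot)$ be the sum of $g_jS_j(\cdot)$ over group $k$. Its Hessian is diagonal with entries at most $b_0|g|/\sqrt n$ in absolute value. Also $\sum_k|\nabla\ell_k(\omega)|^2=\Gamma$, with $\Gamma$ as in Lemma~\ref{anti} for unit weights. Taylor's formula yields
\[
y-r\ge\frac12\sum_{\pm}\sum_k\Big(1\pm\frac{z_k}{\sqrt n}\Big)\ell_k(\omega\pm h)\ge f(S(\omega))-C_{z,\rho}\frac{|g|+\Gamma^{1/2}}{\sqrt n}.
\]
Markov's inequality and Lemma~\ref{anti}, at the threshold $y-r$, now give $\gamma(E_0\cap\{T>y\})\to0$. Hence $\gamma(E_0)\le1-\alpha-\varepsilon+o(1)$.

Apply Lemma~\ref{ehr} and then let $\rho\to\infty$. Since $1-\alpha-\varepsilon>1/2$,
\[
\limsup_n\tfrac12\big[P\{f_z(S)\le y-r\}+P\{f_{-z}(S)\le y-r\}\big]\le1-\alpha-\varepsilon.
\]
As $\zeta$ is symmetric, Fatou's lemma gives $P\{f_\zeta(S)>y-r\}\ge\alpha+\varepsilon-o(1)$.

Write $\zeta=\zeta'+\zeta_01_K$, where the summands are independent and Gaussian and $\zeta_0$ is a nondegenerate scalar. By homogeneity and \eqref{lip},
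\[
f_\zeta(S)=(1+\zeta_0/\sqrt n)f_{\zeta'}(S)+O_P(n^{-1}).
\]
Suppose that $|\zeta_0|\le\sqrt n/2$ and that the product on the right is within $5r$ of $y$. Then $f_{\zeta'}(S)\ge y/2$ for large $n$, and given $(\zeta',S)$ the variable $\zeta_0$ lies in an interval of length at most $20\eta/y$. Thus $P\{|f_\zeta(S)-y|\le4r\}\le C_1\eta+o(1)$, with $C_1$ independent of $B$ and $\eta$. By \eqref{lip} and a coupling in which $\zeta_n\to\zeta$,
\begin{equation}\label{s1}
P\{f_{\zeta_n}(S)>y+3r\}\ge\alpha+\varepsilon-C_1\eta-o(1).
\end{equation}

\noindent\emph{Step 2: passing to bootstrap sums.} Fix weights in $\W$ and apply Lemma~\ref{coup} to $f_{\zeta_n}$. Put $F=f_{\zeta_n}(S)$ and let $g$ be the corresponding subgradient. Then
\[
f_{\zeta_n}(S^v)\ge F+g^T\Delta-f_{\zeta_n}(\Delta').
\]
Chebyshev's inequality given $S$, followed by Lemma~\ref{anti} at the threshold $y+2r$, shows that
\[
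P\{F>y+3r,\ f_{\zeta_n}(S^v)\le y+r\}\le o(1)+CE\Big[\frac{|g|^2\one\{F>y+3r\}}{n(F-y-2r)^2}\Big]=o(1).
\]
Average over the weights and use \eqref{s1}. For small $\eta$ and large $B$ we obtain, for all large $n$,
\begin{equation}\label{s2}
P(\W\cap\{T^*>y+r\})\ge\alpha+\varepsilon/2.
\end{equation}

\noindent\emph{Step 3: conditioning on the data.} Let $\chi$ equal $0$ below $y$ and $1$ above $y+r$, and be linear in between. Put $H=E_*[\one_\W\chi(T^*)]$, a Lipschitz function of the factors. With $g=\nabla f_{\zeta_n}(S^v)$, almost everywhere,
\[
\frac{\partial H}{\partial Y_{ij}}=n_k^{-1/2}E_*\big[\one_\W\chi'(T^*)R_k^{-1}g_jw_i^{(k)}\big].
\]
The matrix $Ew^{(k)}w^{(k)T}$ is a projection. Hence $\sum_i(E_*Uw_i^{(k)})^2\le E_*U^2$ for every $U$. The tensorized Poincar\'e inequality and Lemma~\ref{anti} give
\[
\operatorname{Var}H\le\frac C{nr^2}E\big[\one_\W|g|^2\one\{y<T^*\le y+r\}\big]\to0.
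\]
By \eqref{s2}, $EH\ge\alpha+\varepsilon/2$. So, with probability tending to one, $P_*(T^*>y)\ge H>\alpha$ and therefore $Q_\alpha\ge y$. It follows that $P(T>Q_\alpha)\le\alpha+\varepsilon+o(1)$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
It suffices to find nonrandom $y_n$ with $P(T>y_n)\to1$ and $P(T^*>y_n)\to0$, because $P(Q_\alpha>y_n)\le P(T^*>y_n)/\alpha$.

We first locate a maximum. For regular $v\in\R^n$, integrating Lemma~\ref{sad} gives
\[
P\Big(\sum_iv_iY_i>s\Big)\asymp\frac{\sqrt n}{s}e^{-I_v(s)}\qquad(\sqrt n\le s\le2n^{4/5}).
\]
The mass beyond $n^{5/6}$ is negligible here by Chernoff's bound. Let $\mathcal M$ be the maximum of $\lfloor e^L\rfloor$ independent copies of this sum, where $L\to\infty$ and $L\le n^{3/5}$. Then $I_v(\mathcal M)=L-\frac12\log L+O_P(1)$. Put $x=\{(2L-\log L)/n\}^{1/2}$. Expanding $I_v^{-1}(\ell)=\inf_{t>0}\{\ell+\Psi_v(t)\}/t$ around $t=x$ gives
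\begin{equation}\label{max}
\frac{\mathcal M}n=x+\frac{\kappa_3m_3}6x^2+\Big(\frac{\kappa_4m_4}{24}-\frac{\kappa_3^2m_3^2}{18}\Big)x^3+O(x^4)+O_P\Big(\frac1{nx}\Big).
\end{equation}
The original sum has $m_3=m_4=1$. The empirical bootstrap has $m_3=1+O_P(n^{-1/2})$ and $m_4=4+o_P(1)$, and its scale $R_1$ adds $O_P(x/\sqrt n)$ to \eqref{max}.

In (a) and (b) we take $A_2=0$. The nonzero rows of $A_1$ come in opposite pairs, so its columns sum to zero. Unused rows are zero. Let $u_j$ denote the coordinate vectors.

(a) Take $L=\min\{\log(p/2),n^{3/5}\}$ and rows $\pm u_j$, $j\le e^L$. Since $x^2\sqrt n\to\infty$, all error terms are $o_P(x^3)$. For both signs, the bootstrap changes \eqref{max} by $\kappa_4x^3/8+o_P(x^3)$. As $\kappa_4<0$, the required $y_n$ exists.

(b) After changing the sign of the factors, assume $D(t_1)<0$ with $t_1>0$. Then $\psi$ is finite on $[0,\infty)$. Use a first block of $\lfloor e^{L_1}\rfloor$ factors, where $L_1=n\{t_1\psi'(t_1)-\psi(t_1)\}$, and a second block of $\lfloor e^L\rfloor$ factors, where $L=n^{3/5}$. With $s_0=\operatorname{sign}\kappa_3$, take the rows $\pm(u_a+s_0\sqrt n\,u_b)$ for $a$ in the first block and $b$ in the second. There are at most $e^{Cn}$ rows.

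Let $\Sigma_j=\sum_iY_{ij}$. The statistic is proportional to $\max_\pm(M_1^\pm+\sqrt nM_2^\pm)$, where $M_1^\pm=\max_a(\pm\Sigma_a)$ and $M_2^\pm=\max_b(\pm s_0\Sigma_b)$. By \eqref{max}, for both the original and the bootstrap sums,
\[
\sqrt nM_2^\pm=n^{3/2}x\pm|\kappa_3|n^{3/2}x^2/6+O_P(n^{9/10}),\qquad n^{3/2}x^2\asymp n^{11/10}.
\]
Cram\'er's theorem gives $M_1^+=n\psi'(t_1)+o_P(n)$. For the bootstrap sums, Chernoff's bound given the weights yields
\[
M_1^{*+}\le\frac{L_1+\sum_i\psi(t_1w_i)}{t_1}+O_P(1)=n\psi'(t_1)+\frac{nD(t_1)}{t_1}+o_P(n).
\]
The law of large numbers used here follows by truncation, since $P(\xi_i=l)\le1/l!$ and $E\psi(t_1W)<\infty$. Chernoff's bound at $t=-c/\log n$ gives $M_1^{*-}\le O_P(n\log n)$. The second block therefore makes the minus branch irrelevant. In the plus branch the bootstrap falls short by a fixed multiple of $n$.

(c) Up to a common constant and centering over taxa, each coordinate of the statistic is a weighted sum of $3n$ factors. The weights are $\sqrt2$ in the first group and $-1/\sqrt2$ in the second, so $m_3=1/\sqrt2$. Centering changes these sums by $O_P(\sqrt{n/p})$. With probability tending to one, the multiplier weights are $1+O_P(n^{-1/2})$ times a regular vector with $m_3=O_P(n^{-1/2})$. Apply \eqref{max} with $3n$ in place of $n$ and $L=\log p$. Since $nx^3\to\infty$, the term of order $x^2$ dominates all errors. It raises one of the two one-sided maxima of the data, and is absent from both multiplier maxima.
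\end{proof}

\subsection*{Appendix B: proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{sad}]
This is the classical saddlepoint formula, and we check its uniformity. The first five derivatives of $\psi$ are uniformly bounded on a fixed neighborhood of zero. For $|t|\le2n^{-1/6}$ we have $\max_i|tv_i|\to0$, so
\begin{equation}\label{tay}
\Psi_v(t)=n\{t^2/2+\kappa_3m_3t^3/6+\kappa_4m_4t^4/24+O(|t|^5)\},
\end{equation}
with the corresponding expansions for the derivatives. This locates $t_v$.

Tilt the $i$th factor by $t_vv_i$, and let $\varphi$ be the characteristic function of the standardized tilted sum. It remains to show that $\int\operatorname{Re}\varphi=\sqrt{2\pi}+O(n^{-1})$. For $|\theta|\le n^{1/8}$ we have $\log\varphi(\theta)=-\theta^2/2+i\lambda\theta^3+O(\theta^4/n)$, with real $\lambda=O(n^{-1/2})$. Thus
\[
\operatorname{Re}\varphi(\theta)=e^{-\theta^2/2}\{1+O((\theta^4+\theta^6)/n)\}.
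\]
The characteristic function of a standardized log-concave law has modulus at most $2/|\theta|$, by unimodality. The modulus is also at most $1-c\min(\theta^2,1)$, because the density and variance are bounded. It is therefore at most $(1+c\theta^2)^{-1/2}$. Regularity forces $|v_i|\ge1/2$ for a fixed fraction of the indices, so $|\varphi(\theta)|\le(1+c\theta^2/n)^{-cn}$. The integral over $|\theta|>n^{1/8}$ is $O(n^{-1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{dens}]
For a Gaussian factor $q_v=q_1$, so consider a non-Gaussian one.

\emph{The range $|x|\le n^{1/3}$.} Put $s=x\sqrt n$, and let $t_v,t_1$ be the two saddlepoints. The definition of $I_v$ gives
\[
(\Psi_v-\Psi_1)(t_v)\le I_1(s)-I_v(s)\le(\Psi_v-\Psi_1)(t_1).
\]
By \eqref{tay}, the $l$th derivative of $\Psi_v-\Psi_1$ is $O(\sqrt n|t|^{3-l}+n|t|^{4-l})$ for $l=0,1,2$. Hence $t_v-t_1=O(t_1^2/\sqrt n+|t_1|^3)$ and $\Psi_v''(t_v)/\Psi_1''(t_1)=1+O((1+x^2)/n)$. Lemma~\ref{sad} proves (i). Under (A.3) we have $\kappa_4(m_4-1)\ge2b_1$, and the same calculation gives $\log(q_v/q_1)\ge(cx^4-C)/n$. This proves (ii) in this range.

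\emph{The remaining range.} By reflection, assume $s\ge n^{5/6}$. Since $\psi\ge0$, there is a universal $C$ such that
\[
\psi(u)\ge u^2/2+\kappa_3u^3/6+\kappa_4u^4/24-C|u|^5\qquad\text{for all real }u.
\]
So there is $t_0>0$, depending only on $b_1$, such that for large $n$,
\[
\Psi_v(t)-\Psi_1(t)\ge nb_1t^4/24\qquad(n^{-1/6}/2\le t\le t_0).
\]
We choose it so that also $1/4\le\psi(t)/t^2\le3/4$ and $|\psi'(t)|\le2|t|$ for $0<|t|\le2t_0$. With $\delta=cn^{-1/3}$ it follows that $\Psi_v(t)\ge\Psi_1((1+\delta)t)$ on the displayed interval. Under (A.4), \eqref{gap} extends this to all $t\ge t_0$.

The supremum defining $I_v(s)$ may be restricted to $t\ge n^{-1/6}/2$. If $s\le nt_0/4$, convexity also allows the restriction $t\le t_0$. In either situation covered by (ii), therefore,
\begin{equation}\label{rate}
I_v(s)\le I_1\big(s/(1+\delta)\big).
\end{equation}

We convert this into a density inequality, and may assume $q_1(x)>0$. The mode of $\sum_iY_i$ is $O(\sqrt n)$, so
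\[
n^{-1/2}q_1(x)\le P\Big(\sum_iY_i\ge s-1\Big)\le e^{-I_1(s-1)}.
\]
Let $\bar F$ be the survival function of $U=\sum_iv_iY_i$. By \eqref{rate}, $I_v(s)<\infty$, so $\bar F(s)>0$. Let $h$ be the hazard rate of $U$ at $s$. Log-concavity gives $e^{h(u-s)}\le\bar F(s)/\bar F(u)$. Since $\bar F(U)$ is uniform, for $0<\epsilon<1$,
\[
e^{-I_v(s)}\le Ee^{(1-\epsilon)h(U-s)}\le\bar F(s)^{1-\epsilon}/\epsilon.
\]
An inequality of this type appears in \cite{BC}. The hazard rate is increasing, so $h\ge n^{-1/2}q_v(0)\ge cn^{-1/2}$. Take $\epsilon=\delta/4$. Using \eqref{rate}, the convexity of $I_1$ and $1/s=o(\delta)$, we get
\[
-\log q_v(x)\le\frac{I_v(s)}{1-\epsilon}+C\log n\le(1-\delta/2)I_1(s-1)+C\log n.
\]
Finally $I_1(s-1)\ge cn^{2/3}$, so $\log\{q_v(x)/q_1(x)\}\ge cn^{1/3}-C\log n>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{coup}]
We couple the coordinates independently. Set $x_1=7\sqrt{\log(Mn)}$ in case (a), $x_1=t_0\sqrt n/4$ in case (b), and $x_1=\infty$ in case (c). Write $S_j^v-S_j=N_j+U_j$, where $U_j=(S_j^v-S_j)\one\{|S_j|>x_1\}$. Then $EN+EU=0$.

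\emph{The term $U$.} It vanishes in case (c). Otherwise Chernoff's bound gives $P(|S_j|>x_1)\le\pi:=(Mn)^{-10}$, provided the constant in case (b) is small enough in terms of $t_0$. For any coupling, the Cauchy--Schwarz inequality gives $E|U_j|^l\le\sqrt\pi\,C^ll!$ for $l\geq1$.

Each of the $M$ coefficient vectors $g$ of $f$ satisfies $c|g|\le E|g^TS|\le2K$. Let $J$ be the set of coordinates at which some coefficient exceeds $n^{-3}$ in absolute value. Then $|J|\le CMn^6$. So $U_J=0$ with probability tending to one, and $f(EU_J)\le C(|J|\pi)^{1/2}=O(n^{-2})$. Bernstein's inequality bounds the expected contribution of the other centered coordinates by
\[
C\pi^{1/4}\sqrt{\log(2M)}+Cn^{-3}\log(2M)=O(n^{-2}).
\]
Thus $f(U-EU)=O_P(n^{-2})$.

\emph{Cases (b) and (c).} Let $\delta(x)=Cn^{-1}\one\{|x|\le x_0\}+\one\{|x|>x_1\}$. By Lemma~\ref{dens}(ii), the function $q_v-(1-\delta)q_1$ is nonnegative. It has the same mass and second moment as $\delta q_1$, so after normalization it is a density with bounded second moment. With probability $\delta(S_j)$, replace $S_j$ by an independent draw from this density. The result has density $q_v$.

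Put $\mu_j=E(N_j\mid S_j)$. Then $|\mu_j|\le C/n$ and $E(N_j^2\mid S_j)\le C/n$. By \eqref{comp}, $Ef(\mu-E\mu)\le C/n$. Take $\Delta=N-\mu$ and $\Delta'=\mu-E\mu+U-EU$.

\emph{Case (a).} Use the quantile coupling, and note that $x_1=o(n^{1/4})$. By Lemma~\ref{sad}, $q_1(x)\asymp e^{-\phi(x)}$ on $|x|\le n^{1/3}$, where $\phi(0)=0$ and $1/2\le\phi'(x)/x\le2$. Integrate Lemma~\ref{dens}(i) over the nearer tail, up to $\pm n^{1/4}$. The two distribution functions then differ at any $|x|\le x_1+1$ by at most
\[
Cn^{-1}(1+|x|^3)q_1(x)+e^{-c\sqrt n}\le C'n^{-1}(1+|x|^3)q_1(x).
\]
The density $q_1$ varies by a bounded factor within distance $1/(1+|x|)$ of $x$, and $x_1^4=o(n)$. Hence
\[
|N_j|\le Cn^{-1}(1+|S_j|^3)\one\{|S_j|\le x_1\}\le Cn^{-1}x_1^2(1+|S_j|).
\]
By \eqref{comp}, $Ef(N-EN)\le Cx_1^2/n=o(n^{-1/2})$. Take $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{anti}]
We begin with a growth bound for $\tau$. The cumulative hazard $H$ of a factor is convex, and $H\circ\tau=H_0:=-\log(1-\Phi)$. For $x>0$, therefore,
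\[
x\tau'(x)\le\{\tau(x)-\tau(0)\}\frac{xH_0'(x)}{H_0(x)-H_0(0)}\le C\{1+|\tau(x)|\}.
\]
Reflection handles $x<0$. Let $\mathcal L$ be the Ornstein--Uhlenbeck generator. Then $\mathcal L\tau=\tau''-x\tau'$ has mean zero and $|\mathcal L\tau|\le C(1+|\tau|)$. Also $\tau'(x)\le C(1+|x|)$. Applying \eqref{comp} to the individual factors $Y_{ij}$ gives $Ef(\mathcal LS^v)\le C\log n$.

Next comes a weighted anti-concentration bound, in the spirit of Nazarov's inequality \cite{Naz}. Suppose first that $f$ is a norm that is smooth away from zero. By convexity,
\[
\mathcal LF=g^T\mathcal LS^v+\sum_jV_j\,\partial_{jj}f(S^v)\ge-f(\mathcal LS^v).
\]
Let $\chi$ rise linearly from $0$ at $a>0$ to $1$ at $a+r$, and be constant elsewhere. Since $|\nabla_\omega F|^2=\Gamma$, Gaussian integration by parts gives
\begin{equation}\label{slab}
r^{-1}E[\Gamma\one\{a<F<a+r\}]=-E[\chi(F)\mathcal LF]\le C\log n.
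\end{equation}
For a general seminorm, approximate by smooth norms. The gradients converge almost everywhere and $S^v$ has a density, so Fatou's lemma preserves the bound. Summing \eqref{slab} over $a=y,y+r,\dots$ shows that $\Gamma$ contributes at most $C(\log n)/(nr)\to0$ to the expectation in the lemma.

It remains to treat $|g|^2$. Let $\mathcal G=\{u:u^Tx\le f(x)\text{ for all }x\}$. As in the preceding proof, $|u|\le C$ on $\mathcal G$. With $\beta_j=\one\{V_j<1/2\}$,
\[
|g|^2\le2\Gamma+\Xi,\qquad\Xi=\sup_{u\in\mathcal G}\sum_j\beta_ju_j^2.
\]
The Gaussian Poincar\'e inequality gives $EV_j\ge1$, and $\operatorname{Var}V_j\le C/n$. So the independent variables $\beta_j$ have means at most $C/n$. Symmetrization and the contraction inequality for Lipschitz maps \cite[Theorem 4.12]{LT} give
\[
E\Xi\le C/n+CEf\big((\epsilon_j\beta_j)_j\big).
\]
By the Berry--Esseen theorem there is $a_n\to\infty$ with $P(|S_j|\ge a_n)\ge E\beta_j$ for every $j$. Thus $\beta_j$ is stochastically dominated by $|S_j|/a_n$, and contraction gives $Ef((\epsilon_j\beta_j)_j)\le2Ef(S)/a_n$. The contribution of $\Xi$ is at most $E\Xi/\eta^2\to0$.
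\end{proof}

\begin{proof}[Proof of Lemma~\ref{ehr}]
We reduce to Gaussian measures on lines by a maximum principle. The method is related to Borell's proof of Ehrhard's inequality \cite{Bor03} and to the needle decomposition of \cite{EKZ}.

Put $\epsilon=\rho^{-2}$ and let $O\supset E_0$ be open. For $0\preceq\Sigma\preceq I$ let $\gamma_{m,\Sigma}=N(m,\Sigma)$, and define
\[
a(m,\Sigma)=\gamma_{m,\Sigma}(O),\qquad b(m,\Sigma)=\{\gamma_{m,\Sigma}(E_+)+\gamma_{m,\Sigma}(E_-)\}/2.
\]
Choose a smooth nondecreasing $\chi$ that vanishes on $[0,1/2+\epsilon]$, is at most $u-\epsilon$ beyond that interval, and equals $u-\epsilon$ for $u\ge1/2+2\epsilon$.

We claim that $a\ge\chi(b)$ when $\Sigma$ has rank at most one. Rank zero is immediate. For rank one, assume $b>1/2+\epsilon$. Intersect $E_\pm$ with the supporting line and the closed ball of radius $\rho$ about $m$. The resulting sets have measures $\Phi(z_\pm)$ with average at least $b-\epsilon>1/2$, so $z_++z_->0$. Their midpoint set lies in $O$. The Ehrhard--Borell inequality \cite{Bor03} states that this midpoint set has measure at least $\Phi((z_++z_-)/2)$. That is at least $\{\Phi(z_+)+\Phi(z_-)\}/2$, because $\Phi(z+s)+\Phi(z-s)$ is nonincreasing in $s\ge0$ when $z\ge0$. The claim follows.

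For $\lambda>0$, the function
\[
\Theta(m,\Sigma)=a-\chi(b)+\lambda(|m|^2/2+\operatorname{tr}\Sigma)
\]
is lower semicontinuous and coercive in $m$, so it attains its minimum. Suppose that a minimizer has $\operatorname{rank}\Sigma\ge2$. Along the range of $\Sigma$, the functions $a$ and $b$ are smooth in $m$. Choose a unit vector $e$ in that range with $\partial_eb=0$. Minimality in $m$ gives
\[
\partial_e^2a-\chi'(b)\partial_e^2b+\lambda\ge0.
\]
The matrix $\Sigma-see^T$ is admissible for small $s>0$. By the heat equation, the derivative of $\Theta$ along this path at $s=0$ is
\[
-\tfrac12\{\partial_e^2a-\chi'(b)\partial_e^2b\}-\lambda\le-\lambda/2,
\]
a contradiction. So the minimizer has rank at most one, and $\Theta\ge0$ everywhere. Evaluate at $(0,I)$, let $\lambda\downarrow0$, and take the infimum over $O$.
\end{proof}

\subsection*{Appendix C: verification of the examples}

\begin{proof}[Proof of Proposition~\ref{ex}]
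(a) Necessity follows because $\psi$ is nonnegative and strictly increasing along rays from zero, where it is finite. For sufficiency, note that the inequality in (A.4) becomes easier as $m$ grows.
\begin{itemize}
\item For large $|t|$ its left side is infinite, since $W$ takes both values $\pm1$.
\item Near a point with $\psi(t)=\infty$, the value $W=2$ makes the left side infinite.
\item Near any other $t\ne0$ it holds for some $m$, by $D(t)>0$, monotone convergence and continuity. Here we use that the domain of $\psi$ is open for a log-concave law.
\end{itemize}
A finite cover supplies a single $m$.

For an infinitely divisible law, $\psi(t)=\sigma^2t^2/2+\int e_2(ty)\Lambda(dy)$, where $e_2(z)=e^z-1-z$ and $\Lambda\ne0$ is the L\'evy measure. Thus $\kappa_4=\int y^4\Lambda(dy)>0$. The cumulant generating function of $W$ is $e_2$ itself, so
\[
Ee_2(zW)=\exp\{e_2(z)\}-1>e_2(z)\qquad(z\ne0).
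\]
Hence $D>0$.

(b) Work with $a\log X$, where $X\sim\mathrm{Gamma}(a)$. Its moment generating function is
\[
\Gamma(1+a+at)/\{(1+t)\Gamma(1+a)\}\qquad(t>-1),
\]
and is infinite otherwise. This extends continuously to $a=0$, where the law is a reflected exponential. All these laws are infinitely divisible. Their variances lie in $[1,1+b^2\pi^2/6]$ and their fourth cumulants are at least $6$, which gives (A.3). After standardization, $\psi$ and the endpoint of its domain vary continuously with $a$. The covering argument in (a), applied jointly in $t$ and $a\in[0,b]$, gives (A.4).

The density of $a\log X$ is $e^{-U}$, with convex $U(y)=e^{y/a}-y+\log\Gamma(1+a)$. Let $\varphi$ be the standard normal density, and write $y=\tau(x)$ and $s=e^{y/a}$. Then
\begin{equation}\label{qq}
\tau'=\varphi(x)e^{U(y)},\qquad\tau''=\tau'\{\tau'U'(y)-x\}.
\end{equation}
Log-concavity gives $-\varphi/\Phi\le\tau'U'\le\varphi/(1-\Phi)$, so $|\tau''|\le2(1+|x|)\varphi(x)e^{U(y)}$. There are three regions.
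\begin{itemize}
\item If $y\ge-1$ and $s\le2b$, then $U(y)\le C$, so $|\tau''|\le C$.
\item If $y\ge-1$ and $s>2b$, then $1-\Phi(x)\le e^{-U}/U'\le2be^{-U}/s=:u\le1$. Hence $(1+|x|)\varphi(x)\le Cu\{1+\log(1/u)\}\le Ce^{-U}$, and again $|\tau''|\le C$.
\item If $y<-1$, then $x\le C$, and both $-U'(y)$ and $\Phi(x)e^{U(y)}$ equal $1+O(e^{y/(2b)})$. Also $x^2\le C|y|$ and $\varphi/\Phi=-x+O(1/(1+|x|))$. Substitution in \eqref{qq} gives $|\tau''|\le C$.
\end{itemize}

(c) For the uniform law, $\tau=\sqrt{12}(\Phi-1/2)$ and $\kappa_4=-6/5$.

By reflection it suffices to treat the skew-normal density $e^{-U(y)}=2\varphi(y)\Phi(\lambda y)$ with $\lambda>0$. Here $1\le U''\le1+\lambda^2$. In both tails $|y|\asymp|x|$, and the ratio of density to tail probability is $|U'(y)|\{1+O(y^{-2})\}$. So \eqref{qq} gives $\tau''=O(1/|x|)$.

Before standardization the cumulant generating function is $t^2/2+\log\{2\Phi(\delta t)\}$, with $\delta=\lambda/\sqrt{1+\lambda^2}$. Its third and fourth cumulants are positive multiples of $4-\pi$ and $\pi-3$. Moreover $\psi(t)/t^2\to c_\pm$ as $t\to\pm\infty$, with $c_+>c_-$. Since $P(W=-1)=1/e$, dominated convergence gives $D(t)/t^2\to(c_--c_+)/e<0$ as $t\to\infty$.
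\end{proof}

\end{document}
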